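# When Lying Cannot Protect Privacy: Blackwell-Truthful Collection of Correlated Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a data collector can obtain true reports, without payments or verification, from individuals who care only about privacy. The prior is known, and an observer sees only the published output. We require that after any unilateral misreport the output be at least as informative, in Blackwell's order, as under truthful reporting. Lying then improves no privacy measure that respects post-processing.

For binary data with full support, and reporters who protect their own data, we obtain an exact characterization. Every sufficiently private analysis can be made truthful if and only if every component of the dependence graph has at least three individuals. For nondegenerate Gaussian data, no truthful mechanism improves on the prior mean for any linear query.

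Our main construction covers reporters who also protect others. It applies to weakly dependent Ising models of bounded degree, with bounded fields, couplings bounded away from zero, and sufficiently distinct neighborhoods. For small $\varepsilon$ and at least $\mathrm{poly}(1/\varepsilon)$ individuals, every anonymous $\varepsilon$-differentially private analysis can be published unchanged inside an $O(\varepsilon)$-differentially private mechanism under which every unilateral misreport strictly increases the information revealed about every individual.

## 1 INTRODUCTION

A privacy guarantee is meant to persuade people to give their true data. Differential privacy [5] tells a reporter that honesty will cost him little. It does not tell him that honesty is his most private option, and a reporter who values only privacy may still prefer to lie.

Liao, Chen, and Huang [10] studied this problem when data are correlated and reporters care about the privacy of their social contacts. They showed that a collector can induce truthful reports by adding enough noise to a sum. Their conclusion relies on three features of the model. Reporters value accuracy, they can deviate only by adding Gaussian noise, and the collector knows their social weights and privacy loss function. Stronger correlation and closer social ties both force her to add more noise.

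We remove all three features and ask two questions. *(1) Which correlations allow privacy alone to sustain truthful reporting? (2) What does this cost in accuracy and in differential privacy?*

Correlation turns out to be the resource that makes truthfulness possible. It lets the collector test a report against other reports, and she can arrange for a lie to sharpen the published output. Throughout, the prior is known, deviations are unilateral, and the observer has no side information. Our results are as follows.

- *An exact characterization for binary data.* Let the prior have full support, and let each reporter protect his own bit. Every sufficiently private analysis has a truthful extension exactly when the dependence graph has no isolated individual and no isolated pair (Theorem 1). The required privacy level depends on the prior.

- *An impossibility theorem for Gaussian data.* Under any nondegenerate Gaussian prior, a truthful mechanism leaves the conditional mean of the data equal to the prior mean (Theorem 2). This includes nonlinear mechanisms.

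- *Truthfulness at a constant-factor cost on large networks.* Consider Ising models that satisfy the sparsity, nondegeneracy, and weak dependence conditions of Assumption 1. For $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-C}$, every anonymous $\varepsilon$-differentially private analysis has an $O(\varepsilon)$-differentially private extension in which every lie strictly harms everyone's privacy (Theorem 3). The constants do not depend on $n$. The collector needs neither the social network nor the privacy loss functions.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 analyzes the reporters' incentives, and Section 5 treats the collector's problem. Section 6 concludes. The longer proofs are in Section 7.

## 2 RELATED WORK

McSherry and Talwar [12] observed that differential privacy gives approximate truthfulness. Xiao [15] showed that truthfulness can fail once mutual information enters the utilities. Nissim et al. [14] and Chen et al. [2] obtained exact truthfulness for privacy-aware agents by making privacy costs smaller than the agents' stakes in the outcome. Ghosh et al. [7] elicited unverifiable correlated bits through private payments. In the latter three works, as in [10], some other benefit outweighs the privacy cost of honesty. We require honesty to minimize that cost.

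The idea of checking a report against correlated reports comes from Crémer and McLean [3] and from peer prediction [13]. McLean and Postlewaite [11] showed that small incentives suffice for agents with little informational influence. We use both ideas. The new difficulty is that our only instrument is a public signal, so an incentive aimed at one reporter affects everyone's privacy and incentives.

Without transfers, Kattwinkel et al. [9] proved that full-rank correlation prevents elicitation from two agents with opposed preferences. Our obstruction for isolated pairs has a similar flavor, although the preferences and proofs differ.

Ghosh and Kleinberg [6] used a Dobrushin-type condition to bound what a differentially private output reveals about correlated data. Lemma 3(a) is an additive version of their bound, obtained from Dobrushin's comparison argument [4]. We also use a classical Riesz product [17].

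## 3 SYSTEM MODEL

### 3.1 Problem Setting

There are $n$ individuals with data $X=(X_1,\dots,X_n)$ drawn from a known prior $P$. Reporter $j$ observes $X_j$ and sends a report $Y_j$ from the same set. His strategy is an arbitrary Markov kernel. A *mechanism* is a Markov kernel from report vectors to a public output $O$ in a standard Borel space.

For binary data we always assume that $P$ has full support on $\{0,1\}^n$. We write $p_i=P(X_i=1)$, and $y^j$ for $y$ with bit $j$ flipped.

An *analysis* is a mechanism $M(z\mid y)$ with countably many outputs. It is *anonymous* if it depends on $y$ only through $\sum_k y_k$. A mechanism is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if changing one report changes the probability of any output event by a factor of at most $e^\varepsilon$. An *extension* of $M$ is a mechanism whose output contains a component $Z$ with law $M(\cdot\mid y)$ for every $y$.

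### 3.2 Privacy Loss

As in [10], privacy loss is evaluated before the data are drawn, from the joint law of one individual's data and the output. An output $O'$ is *at least as informative about $X_i$* as $O$ if some randomized post-processing $O''$ of $O'$ makes $(X_i,O'')$ and $(X_i,O)$ equal in law.

A *privacy loss* $\ell_i$ is any functional that is monotone in this order. Examples include the mutual information $I(X_i;O)$, which motivates the loss in [10], and the optimal payoff of any adversary who acts on $X_i$.

**Definition 1.** Let $O$ be the output under truthful reporting. A mechanism is *individually Blackwell truthful* if, whenever a single reporter $j$ changes his strategy, the new output is at least as informative about $X_j$ as $O$. It is *socially Blackwell truthful* if the same holds for every $X_i$.

### 3.3 Stackelberg Game Formulation

In Stage I, the collector commits to an extension of her analysis. In Stage II, the reporters choose strategies. For a sum query, reporter $j$ has utility

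$$U_j=-r_j\,\mathbb E\Big(Z-\sum_kX_k\Big)^2-\sum_i s_{ji}\,\ell_i,\qquad r_j,\ s_{ji}\ge0. \tag{1}$$

The case $r_j=0$ is allowed. Social Blackwell truthfulness says that no unilateral deviation improves the second term, whatever the social weights and the losses are.

## 4 STAGE II: INCENTIVES OF THE DATA REPORTERS

In this section the data are binary. Let $m_i=m_i(O)$ be the posterior probability of $X_i=1$ under truthful reporting.

We use Blackwell's theorem [1] in the following form. An output with posterior $m_i'$ is at least as informative about $X_i$ as $O$ if and only if $\mathbb E\varphi(m_i')\ge\mathbb E\varphi(m_i)$ for all continuous convex $\varphi$ on $[0,1]$. Since the means agree, it suffices to check $\varphi(m)=(m-\tau)_+$ for $\tau\in[0,1]$.

### 4.1 A Sufficient Condition

The *lie* $(j,x)$ is to report $1-x$ when $X_j=x$. Define

$$d_{j,x}(y)=\mathbf 1\{y_j\ne x\}\frac{P(y^j)}{P(y)}-\mathbf 1\{y_j=x\}.$$

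For every function $F$,

$$\mathbb E\big[(F(X^j)-F(X))\mathbf 1\{X_j=x\}\big]=\mathbb E[F(X)d_{j,x}(X)]. \tag{2}$$

In particular, $d_{j,x}$ is orthogonal to every function of $X_{-j}$. For $\tau\in[0,1]$, put

$$H(y)=\begin{cases}(y_i-\tau)d_{j,x}(y),&i\ne j,\\(x-\tau)d_{j,x}(y),&i=j,\end{cases}
\qquad D_{i,j,x}(\tau)=\mathbb E\big[H(X)\mathbf 1\{m_i>\tau\}\big]. \tag{3}$$

**Lemma 1.** If $D_{i,j,x}(\tau)\ge0$ for both $x$ and all $\tau$, then every strategy of $j$ yields an output at least as informative about $X_i$ as $O$. If both inequalities are also strict at some $\tau$, every nontruthful strategy strictly increases the mutual information with $X_i$.

*Proof.* Let $j$ lie with probability $\alpha_x$ when $X_j=x$, producing output $O'$ with posterior $m_i'$. By (2),

$$\mathbb E(m_i'-\tau)_+\ge\mathbb E\big[(X_i-\tau)\mathbf 1\{m_i(O')>\tau\}\big]=\mathbb E(m_i-\tau)_++\sum_x\alpha_xD_{i,j,x}(\tau).$$

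Blackwell's theorem gives the first claim. If $\mathbb E(m_i'-\tau)_+>\mathbb E(m_i-\tau)_+$ at one $\tau$, then by continuity this holds on an interval. Mutual information is the expectation of a function of the posterior with positive second derivative, so it strictly increases. ∎

### 4.2 A Necessary Condition

**Lemma 2.** Every individually Blackwell truthful mechanism satisfies, for all $j$,

$$\mathbb E[m_j\,d_{j,1}(X)]\ \ge\ 0\ \ge\ \mathbb E[m_j\,d_{j,0}(X)].$$

*Proof.* Let $e=\mathbb E[d_{j,1}(X)\mid O]$, which is bounded and has mean zero. Suppose $j$ uses the lie $(j,1)$ with small probability $\delta$. Relative to the law of $O$, the new output has density $m_j+\delta e$ on the event $X_j=1$, and density $1-m_j$ on the event $X_j=0$.

The expectation of the convex function $(1-m)\log(1-m)$ of the posterior therefore changes by $-\mathbb E[(1-m_j)\log(1+\delta e)]$. This must be nonnegative. Dividing by $\delta$ and letting $\delta\to0$ gives $\mathbb E[m_je]\ge0$. Exchanging the roles of $0$ and $1$ gives the other inequality. ∎

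## 5 STAGE I: MECHANISMS FOR THE DATA COLLECTOR

### 5.1 Which Correlations Support Truthful Reporting

For a binary prior, define the conditional odds

$$o_j(y_{-j})=\frac{P(X_j=1\mid y_{-j})}{P(X_j=0\mid y_{-j})}.$$

The *dependence graph* joins $j$ and $k$ if $o_j$ depends on $y_k$. This relation is symmetric, since it says that the mixed difference of $\log P$ in coordinates $j,k$ is not identically zero.

**Theorem 1.** Let $P$ have full support on $\{0,1\}^n$.

(a) If every component of the dependence graph has at least three vertices, there is $\varepsilon(P)>0$ such that every $\varepsilon(P)$-DP analysis has an individually Blackwell truthful extension.

(b) If $j$ lies in a component with at most two vertices, the output of every individually Blackwell truthful mechanism is independent of $X_j$.

The proof is in Section 7.1. In case (b), randomized response on $y_j$ has no truthful extension at any $\varepsilon>0$, so the condition in (a) is necessary. Two correlated bits satisfy the full-rank condition that suffices when payments are available [3]. When privacy is the only incentive, a third individual is needed.

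**Theorem 2.** Let $X$ be Gaussian with positive definite covariance. Every individually Blackwell truthful mechanism satisfies $\mathbb E[X\mid O]=\mathbb E[X]$ almost surely.

The proof is in Section 7.2. The theorem covers the Gaussian correlation model of [10, 16], once its density is made proper by adding any positive multiple of the identity to the Laplacian. It does not contradict [10], where reporters value accuracy and have restricted strategies.

### 5.2 Protecting Everyone on a Large Network

Theorem 1(a) concerns each reporter's own bit, and its threshold may shrink with $n$. We now remove both limitations for a class of Ising models, the binary counterpart of the Gaussian correlation model:

$$P(y)\propto\exp\Big(\sum_kh_k\bar y_k+\sum_{k<l}w_{kl}\bar y_k\bar y_l\Big),\qquad \bar y_k=2y_k-1,\quad w_{kl}=w_{lk}.$$

The edges of the dependence graph are the pairs with $w_{kl}\ne0$. Let $N(j)$ be the set of neighbors of $j$, let $N[j]=N(j)\cup\{j\}$, and let $\rho(i,j)\in[0,\infty]$ be the graph distance.

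**Assumption 1.** For fixed constants $\Delta,h_0,w_0>0$ and $\gamma\in(0,1)$:

(i) degrees are at most $\Delta$, $|h_k|\le h_0$, and $|w_{kl}|\ge w_0$ on edges;

(ii) $\sum_l|w_{kl}|\le\gamma$ for every $k$;

(iii) $|N(j)\setminus N[k]|\ge2$ for all distinct $j,k$.

Condition (ii) is a standard form of Dobrushin's condition. Condition (iii) holds for square tori of side at least five, and for all graphs with minimum degree at least three and girth at least five. It forces every degree to be at least three.

**Theorem 3.** There are $\varepsilon_0>0$ and $C<\infty$, depending only on the constants in Assumption 1, such that the following holds under that assumption. If $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-C}$, every anonymous $\varepsilon$-DP analysis has an extension with these properties.

(a) It is socially Blackwell truthful. Moreover, every unilateral nontruthful strategy strictly increases $I(X_i;O)$ for every $i$.

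(b) It is $C\varepsilon$-DP.

(c) Under truthful reporting, $|m_i-p_i|\le C\varepsilon$ for every individual and every output.

The proof is in Section 7.3. If a missing report is silently replaced by $0$, abstention is the lie $(j,1)$. Participating is then strictly more private than abstaining.

**Corollary 1.** Under the conditions of Theorem 3, one $C\varepsilon$-DP mechanism answers the sum query with mean squared error at most $2/\varepsilon^2$, and makes truthful reporting a Nash equilibrium for all utilities of the form (1).

*Proof.* Extend $Z=\sum_ky_k+V$, where $\Pr(V=v)\propto e^{-\varepsilon|v|}$ on the integers [8]. The noise is independent and centered, with variance at most $2/\varepsilon^2$. A deviation adds its probability of lying to the mean squared error, and it lowers no $\ell_i$. ∎

Differential privacy alone already forces worst-case mean squared error of order $1/\varepsilon^2$. Truthfulness thus costs only a constant factor in this setting.

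### 5.3 The Mechanism

The collector publishes $Z$ together with some signs, which we call *receipts*. Each receipt is a weak hint about one individual, and it becomes more accurate when anyone lies. It tests one nearby reporter directly. Distant reporters affect it through a hidden sign that aggregates many local tests, which we call *sensors*.

**Patterns.** A *pattern* on a set $B$ of sites is a signed measure $\sigma$ on $\{0,1\}^B$ of total mass zero, supported on vectors with a common number of ones. Define

$$e_\sigma(y)=\frac{\sigma(y_B)}{P(y_B\mid y_{B^c})},\qquad (\sigma F)(y)=\sum_u\sigma(u)F(u,y_{B^c}).$$

By anonymity, $M_\sigma(z\mid y):=M(z\mid u,y_{B^c})$ is the same for all $u$ in the support of $\sigma$. Conditioning on $X_{B^c}$ gives

$$\mathbb E[M(z\mid X)\,e_\sigma(X)F(X)]=\mathbb E[M_\sigma(z\mid X)\,(\sigma F)(X)]. \tag{4}$$

We say that $\sigma$ *kills* $F$ if $\sigma F=0$. Every pattern kills the functions that do not depend on $y_B$. Also, $e_\sigma$ depends only on $B$ and its neighbors.

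We use two kinds of pattern. The *transfer* on a site $i$ and two *partners* $i',i''$ is

$$\delta_{100}-\tfrac12\delta_{010}-\tfrac12\delta_{001}.$$

It maps $y_i$ to $1$, and it maps $y_{i'}$ and $y_{i''}$ to $-\frac12$.

For the *detector* $\sigma_{i,j,x}$, let $T=N(j)\setminus\{i\}$ and give each $k\in T$ a *dummy* site $k^*$. Partners and dummies must be at distance at least three from each other and from $\{i\}\cup N[j]$. Put

$$\sigma_{i,j,x}=\pm\,\delta_{y_i=1}\otimes\delta_{y_j=1-x}\otimes\bigotimes_{k\in T}\big(\delta_{(y_k,y_{k^*})=(1,0)}-\delta_{(y_k,y_{k^*})=(0,1)}\big),$$

omitting the first factor if $i=j$. Choose the sign so that the constant $\sigma_{i,j,x}d_{j,x}$ is positive (Lemma 5). Write $e_{i,j,x}$ for the associated function.

**Placement.** Fix a small constant $\alpha_0>0$, and make the following proposals independently.

- For each ordered pair $(i,j)$, including $i=j$, propose a *receipt about $i$ watching $j$* with probability $\alpha_0(2\Delta)^{-\rho(i,j)}$. Its fixed sites are $\{i\}\cup N[j]$. It needs two partners, and dummies for $N(j)\setminus\{i\}$.
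- For each $j$, propose a *sensor for $j$* with probability $\alpha_0$. Its fixed sites are $N[j]$, and it needs dummies for $N(j)$.

Draw all partners and dummies independently and uniformly from the $n$ sites. The *block* of a proposal consists of its fixed and random sites. Keep a proposal if its random sites satisfy the distance requirement above, and its block is at distance at least three from all other proposed blocks. Let $\omega$ denote the resulting placement.

A kept receipt $b$ about $i$ watching $j$ *carries* $i$ and its two partners. Let $\sigma_b$ be its transfer, and set

$$t_b=e_{\sigma_b},\qquad v_b=\begin{cases}e_{i,j,1}+e_{i,j,0},&i\ne j,\\ e_{j,j,1}-e_{j,j,0},&i=j.\end{cases}$$

For a kept sensor, set $f_j=c_0(e_{j,j,1}+e_{j,j,0})$, using its own dummies. The constant $c_0>0$ is chosen so that $|f_j|\le1$. Define

$$R(y)=\tfrac12\operatorname{Im}\prod_{\text{kept sensors }j}\Big(1+\sqrt{-1}\,\frac{f_j(y)}{\sqrt n}\Big).$$

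Then $|R|\le\sqrt e/2<0.83$. Moreover, $R$ is a linear combination of nonempty products of distinct sensor functions, and each single $f_j$ has coefficient $1/(2\sqrt n)$.

**Parameters.** Let $\theta=3\varepsilon/(1-\gamma)$ and $\kappa=K\theta$, where $K$ is a large constant. Under truthful reporting, let $P_Z$ be the law of $Z$, and let $\pi_i^z=P(X_i=1\mid Z=z)$. We discard outputs of probability zero. For a receipt $b$ about $i$ and a sign $a=\pm1$, put

$$q_b(a\mid z)=\frac{\theta+a(\pi_i^z-p_i)}{2\theta},\qquad
\lambda_b(z)=\frac{\theta^2-(\pi_i^z-p_i)^2}{2\theta}\cdot\frac{P_Z(z)}{\mathbb E M_{\sigma_b}(z\mid X)}.$$

> **Algorithm 1: Truthful extension of $M$**
>
> **Input:** reports $y$.
>
> 1. Draw the placement $\omega$.
> 2. Independently draw $Z\sim M(\cdot\mid y)$ and a hidden sign $G$ with mean $R(y)$.
> 3. For each kept receipt $b$, independently draw a sign $A_b$ with
> $$\Pr(A_b=a)=q_b(a\mid Z)+a\big[(\lambda_b(Z)+\kappa G)\,t_b(y)+\kappa\,v_b(y)\big]. \tag{5}$$
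>
> **Output:** $O=(\omega,Z,(A_b)_b)$.

The terms containing $\kappa$ have no effect on any individual's truthful posterior. They come into play when someone lies. This lets the collector strengthen the incentives by increasing $K$, without increasing any privacy loss $\ell_i$ in equilibrium.

## 6 CONCLUSION

Privacy alone can sustain truthful data collection. For binary data, we characterized the priors under which every sufficiently private analysis has an individually Blackwell truthful extension. On the large networks of Assumption 1, a constant-factor increase in the privacy parameter makes every lie harm everyone. For Gaussian data, Blackwell truthfulness rules out all useful estimation of linear queries under squared error.

These are feasibility results. The mechanisms use the prior exactly, and we claim neither practical constants nor efficient computation. Truthful reporting need not be the only equilibrium: when all $r_j=0$, constant reports form another. Some restriction on side information is also unavoidable, since a constant report reveals nothing new to an observer who already knows $X_{-j}$.

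It remains open to characterize social Blackwell truthfulness for all priors, and to treat larger alphabets and unknown priors. Theorem 2 also leaves open whether Gaussian data can be elicited for one fixed loss, such as mutual information.

## 7 APPENDIX

### 7.1 Proof of Theorem 1

Let $\mathcal H$ be the space of mean-zero functions on $\{0,1\}^n$, with $\langle f,g\rangle=\mathbb E[f(X)g(X)]$. Put $\tilde X_j=X_j-p_j$. For $\alpha,\beta\ge0$, direct substitution gives

$$g_j:=\beta d_{j,0}-\alpha d_{j,1}=-\beta-\alpha o_j+y_j\big(\alpha+\beta+\alpha o_j+\beta/o_j\big). \tag{6}$$

Thus $g_j$ is affine in $y$ exactly when $\alpha o_j$ is affine and $\alpha o_j+\beta/o_j$ is constant.

**Part (b).** Let $J$ be a component with at most two vertices. If $J=\{j\}$, then $o_j$ is constant, and we take $\alpha=\beta=1$. If $J=\{j,k\}$, then $o_j$ depends only on $y_k$, and we take $\alpha=1$ and $\beta=o_j(0)o_j(1)$.

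In either case, $g_j$ lies in the span of $\{\tilde X_l:l\in J\}$. By (2), it is orthogonal to $\tilde X_l$ for $l\ne j$, and

$$\langle g_j,\tilde X_j\rangle=\alpha p_j+\beta(1-p_j)>0.$$

After positive rescaling, therefore, $g_j=(\Sigma_J^{-1}\tilde X_J)_j$, where $\Sigma_J$ is the covariance of $X_J$. Lemma 2 now gives

$$0\ge\sum_{j\in J}\mathbb E[m_jg_j(X)]=\mathbb E\big[(m_J-p_J)^\top\Sigma_J^{-1}(m_J-p_J)\big].$$

Hence $m_j=p_j$ almost surely for each $j\in J$.

**Part (a), Step 1: a positive definite operator.** We claim that some positive definite $\Gamma$ on $\mathcal H$ satisfies

$$\langle\tilde X_j,\Gamma d_{j,1}\rangle\ge0\ge\langle\tilde X_j,\Gamma d_{j,0}\rangle\quad\text{for all }j. \tag{7}$$

Suppose not. Separate the open cone of positive definite operators from the polyhedral cone (7), and apply Farkas' lemma. This gives functions $g_j$ of the form (6) such that

$$Q(f)=\sum_j\langle\tilde X_j,f\rangle\langle g_j,f\rangle$$

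is a nonzero positive semidefinite form.

Let $\mathcal V=\operatorname{span}\{\tilde X_j\}$, and let $\phi_1,\dots,\phi_n\in\mathcal V$ be the dual basis. For $f\perp\mathcal V$, the quantity $Q(\phi_j+tf)=\langle g_j,\phi_j\rangle+t\langle g_j,f\rangle$ is nonnegative for all real $t$. Hence $g_j\in\mathcal V$, and we may write $g_j=\sum_kc_{jk}\tilde X_k$.

Take $j$ with $g_j\ne0$. Since $\alpha o_j+\beta/o_j$ is constant, $o_j$ takes at most two values. It is not constant, because $j$ has a neighbor. Hence $\alpha>0$, and $o_j$ is affine. An affine function on the cube with exactly two values depends on exactly one coordinate. So $j$ has exactly one neighbor $k$, and $c_{jk}\ne0$.

If $g_k=0$, then $Q(\phi_j+t\phi_k)=c_{jj}+tc_{jk}$ takes negative values. Thus $g_k\ne0$, and the same argument shows that $k$ has exactly one neighbor. Then $\{j,k\}$ is a component, which is a contradiction.

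**Step 2: a truthful mechanism.** Let $\mu$ be the law of $\xi=c\,\Gamma^{1/2}U$, where $U$ is uniform on the unit sphere of $\mathcal H$. Choose $c>0$ so that $|\xi(y)|\le1$ always. On reports $y$, publish $\xi$ with law $(1+\xi(y))\mu(d\xi)$.

Under truthful reporting, the output has law $\mu$, and $\mathbb E[f(X)\mid\xi]=\langle f,\xi\rangle$ for $f\in\mathcal H$. In particular, $m_j-p_j=\langle\tilde X_j,\xi\rangle$. Spherical symmetry of $U$ gives

$$\mathbb E[d_{j,x}(X)\mid m_j]=\frac{\langle\tilde X_j,\Gamma d_{j,x}\rangle}{\langle\tilde X_j,\Gamma\tilde X_j\rangle}\,(m_j-p_j).$$

Since $\mathbb E[(m_j-p_j)\mathbf 1\{m_j>\tau\}]\ge0$, the signs in (7) imply $D_{j,j,x}(\tau)\ge0$. By Lemma 1, the mechanism is individually Blackwell truthful.

**Step 3: recovering the analysis.** Let $M$ be $\varepsilon$-DP, with truthful output law $P_Z$. The function $\zeta_z=M(z\mid\cdot)/P_Z(z)-1$ lies in $\mathcal H$. It satisfies $|\zeta_z|\le e^{n\varepsilon}-1$ and $\sum_zP_Z(z)\zeta_z=0$.

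Let $\Lambda$ be the covariance operator of $\mu$, which is invertible. Given $\xi$, also publish $z$ with probability

$$P_Z(z)\big(1+\langle\Lambda^{-1}\zeta_z,\xi\rangle\big).$$

These numbers sum to one. They are nonnegative when $\varepsilon$ is small enough in terms of $P$. On reports $y$, the probability of $z$ is $P_Z(z)(1+\zeta_z(y))=M(z\mid y)$. Appending a post-processing of $\xi$ changes no Blackwell comparison, so this is the required extension. ∎

### 7.2 Proof of Theorem 2

We may assume $\mathbb EX=0$. Let $\Sigma$ be the covariance, let $m(O)=\mathbb E[X\mid O]$, and fix $j$.

**Step 1: the posterior of $X_j$ has no atoms.** When $j$ sends a constant, the output is a randomized function of $X_{-j}$. Truthfulness implies that $(X_j,O)$ has the law of $X_j$ paired with a post-processing of $X_{-j}$. The law of $(X_j,X_{-j})$ is absolutely continuous with respect to the product of its marginals, and post-processing preserves this property. So the posterior of $X_j$ given $O$ almost surely has a density.

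**Step 2: a shift on a short interval.** Fix $t>0$ and an interval $I$ of length less than $t$. Let $j$ report $X_j+t$ if $X_j\in I$, and $X_j$ otherwise. Call the output $O'$. Let $O''$ be a post-processing of $O'$ such that $(X_j,O'')$ has the law of $(X_j,O)$. Define

$$a_I(o)=\mathbb E[X_j\mid O=o,\ X_j\notin I],$$

with value zero if the conditioning event has posterior probability zero.

Conditionally on $X_j\notin I$, both $(X_j,O')$ and $(X_j,O'')$ have the truthful law, and $X_j\to O'\to O''$ is a Markov chain. Under this conditioning, $a_I(O'')=\mathbb E[a_I(O')\mid O'']$. The variables $a_I(O')$ and $a_I(O'')$ have equal finite second moments, so they agree almost surely.

Because $I+t$ is disjoint from $I$, the law of the report vector given $X_j\in I$ is absolutely continuous with respect to its law given $X_j\notin I$. The same is then true of $(O',O'')$. Hence $a_I(O')=a_I(O'')$ almost surely on $\{X_j\in I\}$ as well.

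Let $O^t$ be the output when $j$ always adds $t$. We have shown that, for bounded continuous $g$,

$$\mathbb E\big[g(a_I(O^t))\mathbf 1\{X_j\in I\}\big]=\mathbb E\big[g(a_I(O))\mathbf 1\{X_j\in I\}\big]. \tag{8}$$

**Step 3: invariance.** Sum (8) over a partition of the line into intervals, and let the mesh tend to zero. By Step 1, for almost every $o$ we have $a_I(o)\to m_j(o)$ whenever $I$ shrinks to a point. This also holds under the law of $O^t$, which is absolutely continuous with respect to that of $O$. By bounded convergence, $m_j(O^t)$ and $m_j(O)$ have the same law.

**Step 4: Stein's identity.** Put $W=\Sigma^{-1}X$. The Gaussian likelihood ratio gives, for all $t>0$,

$$\mathbb E\,m_j(O)=\mathbb E\,m_j(O^t)=\mathbb E\Big[m_j(O)\exp\big(tW_j-\tfrac12t^2(\Sigma^{-1})_{jj}\big)\Big].$$

Since $m_j(O)$ is square integrable, we may differentiate at $t=0$ to get $\mathbb E[m_jW_j]=0$. Summing over $j$ gives

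$$0=\mathbb E[m^\top\Sigma^{-1}X]=\mathbb E[m^\top\Sigma^{-1}m],$$

so $m=0$ almost surely. ∎

### 7.3 Proof of Theorem 3

In this section, $c$ and $C$ denote positive constants that depend only on Assumption 1, and not on $K$. We choose $\alpha_0$ first, then $K$, and then $\varepsilon_0$.

By Assumption 1(i), all single-site conditional probabilities lie in $[c_1,1-c_1]$ for some constant $c_1\in(0,\frac12)$. Thus $d_{j,x}$, $t_b$, and $v_b$ are bounded by $C$. We take $\varepsilon_0$ small enough that $\theta\le c_1/2$ and $\kappa\le1$.

#### 7.3.1 Preliminary estimates

**Lemma 3.** (a) $|\pi_i^z-p_i|\le\theta/3$ for all $i,z$.

(b) The laws $P(\cdot\mid X_i=1)$ and $P(\cdot\mid X_i=0)$ have a coupling whose disagreement probabilities satisfy $\delta_k\le\gamma^{\rho(i,k)}$ and $\sum_k\delta_k\le1/(1-\gamma)$.

*Proof.* Flipping site $l$ changes the conditional probability at site $k$ by at most $|w_{kl}|$. Run the Glauber dynamics of two laws together, updating the same site with an optimal coupling. A stationary law of the joint chain is a coupling of the two laws.

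For (a), the single-site conditional log-odds of $P$ and $P(\cdot\mid Z=z)$ differ by at most $\varepsilon$. Stationarity gives $\delta_k\le\varepsilon+\sum_l|w_{kl}|\delta_l$. Hence $\max_k\delta_k\le\varepsilon/(1-\gamma)$.

For (b), we have $\delta_i=1$, and $\delta_k\le\sum_l|w_{kl}|\delta_l$ for $k\ne i$. Iterating gives the first bound, and summing gives the second. ∎

By (a), $q_b\in[\frac13,\frac23]$. Differential privacy gives $0\le\lambda_b\le e^{3\varepsilon}\theta/2\le\theta$. For small $\varepsilon_0$, the probabilities in (5) therefore lie in $[\frac14,\frac34]$, and Algorithm 1 is well defined.

**Lemma 4.** (a) Let $M'$ be $M$, or $M_\sigma$ for a transfer $\sigma$ whose sites exclude $j$. Then

$$\sum_z\big|\mathbb E[M'(z\mid X)d_{j,x}(X)]\big|\le C/\sqrt n.$$

(b) For $i\ne j$,

$$\sum_z\big|\mathbb E[M(z\mid X)(X_i-p_i)d_{j,x}(X)]\big|\le C\big(\gamma^{\rho(i,j)}/\sqrt n+1/n\big).$$

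*Proof.* Let $S$ be the sum of the data, omitting the transfer sites if there are any. Write $\nabla\nu(s)=\nu(s)-\nu(s-1)$. By (2) and anonymity, each left side is at most $\|\nabla\nu\|_1$, where

$$\nu(s)=P(S=s,X_j=x)\ \text{ in (a)},\qquad \nu=p_i(1-p_i)(\nu_1-\nu_0)\ \text{ in (b)},$$

and $\nu_u(s)=P(S=s,X_j=x\mid X_i=u)$.

Choose an independent set $I$ with at least $cn$ sites that avoids $i$, $j$, and the transfer sites. Given $X_{I^c}$, the bits in $I$ are independent. Generate each one by a fair coin with probability $2c_1$, and otherwise from the appropriate residual law. The number $L$ of fair coins is binomial with parameters $|I|$ and $2c_1$. It is independent of $X_{I^c}$, and $\mathbb E(L+1)^{-1}\le C/n$.

Given everything except the values of the fair coins, the law of $S$ is a translate of $\beta_L=\operatorname{Bin}(L,\frac12)$. Unimodality gives $\|\nabla\beta_L\|_1\le C/\sqrt{L+1}$, which proves (a). Writing $\beta_L$ as a convolution of two halves also gives $\|\nabla^2\beta_L\|_1\le C/(L+1)$.

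For (b), couple the two conditional laws on $I^c$ by Lemma 3(b), and let $J$ be the number of disagreements there. On $I$, use the same fair sites and the same coins. Use the same residual draws at sites whose neighbors agree. The two sums then differ by at most $(\Delta+1)J$.

Condition again on everything except the coin values. If the two copies disagree at $j$, the contribution to $\|\nabla(\nu_1-\nu_0)\|_1$ is at most $\|\nabla\beta_L\|_1$. Otherwise it is at most $(\Delta+1)J\|\nabla^2\beta_L\|_1$. Taking expectations and applying Lemma 3(b) proves the claim. ∎

**Lemma 5.** Let $\sigma=\sigma_{i,j,x}$ be a detector.

(a) It kills every function of one coordinate.

(b) Let $l$ be any site that is neither in $T$ nor a dummy. If $(j',x')\ne(j,x)$, then $\sigma$ kills $\varphi(y_l)d_{j',x'}$ for every function $\varphi$.

(c) $\sigma d_{j,x}$ is a constant, and it is at least $c$.

*Proof.* The detector kills any function that ignores both sites of some pair $\{k,k^*\}$. Since $|T|\ge2$, this proves (a).

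For (b), first let $j'=j$ and $x'=1-x$. Then $d_{j',x'}=-1$ on the support of $\sigma$, so (a) applies. Now let $j'\ne j$. If $N[j']$ contains a dummy, it contains no other site of the detector, and so it misses another pair. If it contains no dummy, Assumption 1(iii) gives some $k\in T\setminus N[j']$, and it misses $\{k,k^*\}$.

For (c), on the support of $\sigma$ we have $d_{j,x}=\exp\big(\pm2(h_j+\sum_kw_{jk}\bar y_k)\big)$. Each pair contributes a factor $\pm2\sinh(2w_{jk})$, and the remaining factor is bounded below. ∎

**Lemma 6.** For small enough $\alpha_0$ and $n\ge C$, the following hold for all $i,j$.

(a) The receipt about $i$ watching $j$ is kept with probability at least $c(2\Delta)^{-\rho(i,j)}$.

(b) If $\rho(i,j)\ge5$, then with probability at least $c$, both a receipt about $i$ and the sensor for $j$ are kept.

(c) Call it an *accident* if a kept receipt carries $i$ and either carries a different site that lies in $N[j]$, or has $i$ as a partner while watching $j$. An accident has probability at most $C/n$.

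*Proof.* We have $\sum_j(2\Delta)^{-\rho(i,j)}\le2$. So the expected number of proposals is at most $3\alpha_0n$, and the expected number of blocks containing a given site is at most $C\alpha_0$.

Condition on one proposal being made, or on two whose sets of fixed sites are at distance at least three. By a union bound, they are kept with probability at least $1-C\alpha_0-C/n\ge\frac12$. This proves (a). Applied to the receipt about $i$ watching $i$ and the sensor for $j$, it proves (b).

For (c), consider the proposed receipts that are about $i$, are about a site of $N[j]$, or watch $j$. Their expected number is at most $C$. Each causes an accident only if a partner falls in $\{i\}\cup N[j]$, which has probability at most $C/n$. Any other receipt needs both partners to fall in that set, which has probability at most $C/n^2$. ∎

#### 7.3.2 Truthful posteriors and differential privacy

Fix $\omega$, and let $F$ be $1$ or a coordinate $y_k$. To compute $\mathbb E[F(X)\mathbf 1\{Z=z,A=a\}]$, multiply out the product of (5) over all receipts. Blocks are separated, so neither $R$ nor the functions of other receipts depend on the block of $b$. By (4), every term containing $t_b$ or $v_b$ vanishes unless $F$ depends on that block.

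Thus at most one receipt contributes a pattern function. Averaging over $G$ then replaces $G$ by $R$. Each term of $Rt_bF$ is killed by the detectors of one of its sensors, and the terms with $v_b$ vanish by Lemma 5(a). Only the terms $q_b$ and $a_b\lambda_bt_b$ remain.

Taking $F=1$, we find that $(Z,A)$ has law $P_Z(z)\prod_bq_b(a_b\mid z)$. Now take $F=y_k$. If no receipt carries $k$, then $m_k=\pi_k^z$. If $k$ is carried by a receipt $b$ about $i$, then (4) and the definition of $\lambda_b$ give

$$m_k=\pi_k^z+(\sigma_by_k)\big(a_b\theta-(\pi_i^z-p_i)\big). \tag{9}$$

For $k=i$, this equals $p_i+a_b\theta$. For a partner, it is decreasing in $a_b$ and lies within $\frac\theta3+\frac12\cdot\frac{4\theta}3=\theta$ of $p_k$. Hence $|m_k-p_k|\le\theta$ in all cases, which proves part (c).

For part (b), change one report. This changes $M(z\mid y)$ by a factor of at most $e^\varepsilon$. The site is in or adjacent to at most one block. So the change either moves the probabilities of one receipt by at most $C\kappa$, or moves $R$ by at most $C/\sqrt n$. All conditional probabilities of $G$ and of the receipts are bounded away from zero. When $n\ge\varepsilon^{-2}$, the joint probability of $(\omega,Z,G,A)$ therefore changes by a factor of at most $e^{CK\varepsilon}$. Hiding $G$ preserves this bound.

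#### 7.3.3 Truthfulness

Fix $i,j,x,\tau$. Write $\rho=\rho(i,j)$ and $D=D_{i,j,x}(\tau)$, and let $H$ be as in (3).

If $\tau\notin[p_i-\theta,p_i+\theta)$, the indicator $\mathbf 1\{m_i>\tau\}$ is constant. Then $D=0$, because $\mathbb EH=0$. We show that $D>0$ for all remaining $\tau$.

Given $\omega$, at most one receipt $b$ carries $i$. By (5) and (9),

$$\Pr(m_i>\tau\mid y,z,\omega)=\chi(z)+\eta(z)\big[\lambda_b(z)t_b(y)+\kappa R(y)t_b(y)+\kappa v_b(y)\big], \tag{10}$$

where $\chi(z)\in[0,1]$. Here $\eta(z)$ is the value of the indicator at $A_b=1$ minus its value at $A_b=-1$. Thus $\eta=1$ if $b$ is about $i$, and $\eta\in\{0,-1\}$ if $i$ is a partner. The bracket is absent if no receipt carries $i$.

Multiply (10) by $M(z\mid y)H(y)$, sum over $z$, and average over $y\sim P$ and $\omega$. The four terms give $D=D_0+D_1+D_2+D_3$.

*The analysis term.* For $i\ne j$, write $y_i-\tau=(y_i-p_i)+(p_i-\tau)$ and apply both parts of Lemma 4. For $i=j$, apply Lemma 4(a). In either case,

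$$|D_0|\le C\big((\theta+\gamma^\rho)/\sqrt n+1/n\big).$$

*The transfer term.* For every $\omega$, this term is at most $C\theta$ in absolute value. Suppose that $b$ carries no site of $N[j]$. Then $\sigma_bH=(\sigma_by_i)d_{j,x}$, so (4) and Lemma 4(a) improve the bound to $C\theta/\sqrt n$. The remaining case requires $\rho\le1$ or an accident. Hence

$$|D_1|\le C\theta\big(\mathbf 1\{\rho\le1\}+1/\sqrt n\big).$$

*The sensor term.* Expand $R$ into products of sensor functions. The function $H$ depends only on $\{i\}\cup N[j]$. The site $i$ lies in the block of $b$, and $N[j]$ meets at most one block. So every product of two or more sensors contributes zero. By Lemma 5(b), among single sensors only the detector $\sigma=\sigma_{j,j,x}$ of the sensor for $j$ contributes.

If that sensor is kept, then $N[j]$ is disjoint from the block of $b$. The Markov property gives $t_be_\sigma=e_{\sigma_b\otimes\sigma}$. By (4), the contribution given $\omega$ is

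$$\frac{\kappa c_0}{2\sqrt n}\,(\sigma d_{j,x})\sum_z\eta(z)\,(\sigma_by_i)\,\mathbb EM_{\sigma_b\otimes\sigma}(z\mid X).$$

The product $\eta(z)(\sigma_by_i)$ is always nonnegative, and it equals $1$ when $b$ is about $i$. The expectations sum to one over $z$. Lemmas 5(c) and 6(b) therefore give

$$D_2\ge c\kappa\,\mathbf 1\{\rho\ge5\}/\sqrt n.$$

*The direct test.* A site carried by $b$ is neither a dummy of $b$ nor in its set $T$. By Lemma 5(b), this term vanishes unless $b$ watches $j$.

Suppose $b$ is about $i$ and watches $j$. By (4) and the signs in $v_b$, the term equals $\kappa(1-\tau)\,\sigma_{i,j,x}d_{j,x}$, except when $i=j$ and $x=0$, where $1-\tau$ is replaced by $\tau$. In both cases it is at least $c\kappa$.

If instead $b$ watches $j$ and $i$ is a partner, the term is at least $-C\kappa$, and an accident has occurred. Lemma 6 gives

$$D_3\ge c\kappa(2\Delta)^{-\rho}-C/n.$$

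*Combining the terms.* We have shown that

$$D\ge cK\theta\Big((2\Delta)^{-\rho}+\frac{\mathbf 1\{\rho\ge5\}}{\sqrt n}\Big)-C\Big(\theta\,\mathbf 1\{\rho\le1\}+\frac{\theta+\gamma^\rho}{\sqrt n}+\frac1n\Big). \tag{11}$$

Let $\rho_0$ be the least integer with $\rho_0\ge5$ and $\gamma^{\rho_0}\le\theta$. Then $\rho_0=O(\log(1/\varepsilon))$. With a sufficiently large exponent, the hypothesis on $n$ therefore ensures $\sqrt n\ge(2\Delta)^{\rho_0}/\theta$.

If $\rho\ge\rho_0$, the last bracket in (11) is at most $3\theta/\sqrt n$. If $\rho<\rho_0$, it is at most

$$\theta\,\mathbf 1\{\rho\le1\}+3/\sqrt n\le(2\Delta+3)\,\theta\,(2\Delta)^{-\rho}.$$

Choose $K>\max\{1,(2\Delta+3)C/c\}$. Then $D>0$ in both cases, and Lemma 1 proves part (a). ∎

## REFERENCES

[1] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.

[2] Y. Chen, S. Chong, I. A. Kash, T. Moran, and S. Vadhan. Truthful mechanisms for agents that value privacy. *EC*, 2013. arXiv:1111.5472.

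[3] J. Crémer and R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56, 1988.

[4] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* 15, 1970.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[6] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. *ITCS*, 2017. arXiv:1603.01508.

[7] A. Ghosh, K. Ligett, A. Roth, and G. Schoenebeck. Buying private data without verification. *EC*, 2014. arXiv:1404.6003.

[8] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

[9] D. Kattwinkel, A. Niemeyer, J. Preusser, and A. Winter. Eliciting information from opposing factions. arXiv:2205.10910, version of December 2026.

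[10] G. Liao, X. Chen, and J. Huang. Social-aware privacy-preserving correlated data collection. *MobiHoc*, 2018.

[11] R. McLean and A. Postlewaite. Informational size and incentive compatibility. *Econometrica* 70, 2002.

[12] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[13] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science* 51, 2005.

[14] K. Nissim, C. Orlandi, and R. Smorodinsky. Privacy-aware mechanism design. *EC*, 2012. arXiv:1111.3350.

[15] D. Xiao. Is privacy compatible with truthfulness? *ITCS*, 2013.

[16] B. Yang, I. Sato, and H. Nakagawa. Bayesian differential privacy on correlated data. *SIGMOD*, 2015.

[17] A. Zygmund. *Trigonometric Series*. Second edition, Cambridge University Press, 1959.
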